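# The Lifetime of the Unspecialized State in ReLU Networks at High Temperature: A Crossover near Width √N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium calculations suggest that networks of rectified linear units (ReLU) avoid the metastable unspecialized states that delay learning in sigmoidal networks. We show that this depends on the width. We consider Langevin training in the high-temperature limit, for soft committee machines with $N$ inputs, $K$ normalized hidden units and a matching orthonormal teacher. The lifetime $\tau$ of the unspecialized state is the inverse rate at which some student unit acquires a small fixed overlap with some teacher unit. Fix a rescaled training set size $\alpha>2\pi$, and let $K$ exceed a constant. For ReLU networks we prove that $\tau$ is polynomial in $N$ if $K\le c\sqrt N$, and that $\ln\tau=\Theta(K^2/N)$ if $\sqrt N\ln N\le K\le cN$. In the first range, networks of error-function units have $\tau\ge e^{cN}$. Thus the ReLU shortens the lifetime exponentially in narrow networks, but is itself exponentially metastable at proportional width. No symmetry of the order parameters is assumed.

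*Keywords:* Neural Networks, Specialization, Metastability, Langevin Dynamics

## 1. Introduction

A layered network can only learn a complex rule if its hidden units take on different tasks. In the statistical physics of learning this is called specialization, and it is studied in student teacher scenarios. For sigmoidal soft committee machines with $K\ge3$ hidden units, specialization is a first order transition. A poorly generalizing state remains locally stable far beyond the transition [1].

Oostwal, Straat and Biehl [2] asked whether the ReLU changes this picture. Using the high-temperature limit and a site-symmetric ansatz, they report a continuous transition, located at $\alpha=2\pi$ for large $K$. They infer that ReLU networks should suffer much less from delayed learning. A replica calculation for $K/N\to0$ supports their equilibrium picture [3]. The inference, however, concerns training times, which these calculations do not give.

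Other work suggests that the width matters. At $K\propto N$, Barbier et al. [4] argue, from replica theory and simulations of Bayesian learning, that specialization can take exponential time. On-line gradient descent with small steps first finds the teacher weights up to a rotation, and later resolves them in polynomial time [5,6]. In tensor PCA, free energy wells provably trap Langevin dynamics [7], and recovery has also been analysed for several spikes [8].

The aim of this work is to determine the lifetime of the unspecialized state in the model of [2], with $K$ allowed to grow with $N$. For every fixed $\alpha>2\pi$, a small overlap threshold and $K$ above a constant, we find two regimes.

* For $K\le c\sqrt N$, the expectation of [2] is correct for the onset of specialization. A randomly initialized ReLU network starts to specialize in polynomial time, whereas the sigmoidal lifetime is exponential in $N$.
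* For $\sqrt N\ln N\le K\le cN$, the expectation fails. The ReLU network has a metastable unspecialized state with lifetime $\exp\Theta(K^2/N)$.

The barrier $K^2/N$ vanishes when $N\to\infty$ is taken before $K\to\infty$, so it cannot appear in [2]. To our knowledge, neither this law nor the crossover near $K=\sqrt N$ has been obtained before.

Section 2 defines the model and the lifetime. Section 3 states and discusses the results, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2. Model and Analysis

### 2.1 Network architecture and student teacher scenario

The student has weights $w_1,\dots,w_K$ on the unit sphere of $\mathbb R^N$. These are the weights of [2] divided by $\sqrt N$. Its output for a standard Gaussian input $\xi$ is $K^{-1/2}\sum_i g(w_i\cdot\xi)$. The teacher has the same form, with the first $K$ coordinate vectors $e_1,\dots,e_K$ as weights. We compare the sigmoidal activation $g(x)=1+\operatorname{erf}(x/\sqrt2)$ with the ReLU $g(x)=\max\{0,x\}$. Throughout, $K<N/2$.

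### 2.2 Generalization error and order parameters

Let $R_{ij}=w_i\cdot e_j$ and $Q_{il}=w_i\cdot w_l$. The generalization error, half the mean squared difference of the two outputs, is

$$\epsilon_g=\frac1{2K}\Big[\sum_{i,l}\varphi(Q_{il})-2\sum_{i,j}\varphi(R_{ij})+K\varphi(1)\Big].\tag{1}$$

Here $\varphi(t)$ is the covariance of $g(x)$ and $g(y)$ for standard Gaussians with correlation $t$. For sigmoidal units, $\varphi(t)=\frac2\pi\arcsin\frac t2$. For the ReLU,

$$\varphi(t)=\frac t4+\psi(t),\qquad \psi(t)=\frac{\sqrt{1-t^2}+t\arcsin t-1}{2\pi}=\frac{t^2}{4\pi}+\chi(t).\tag{2}$$

Thus $\psi'(t)=\arcsin(t)/2\pi$, and $\chi(t)=t^4/48\pi+\cdots$ is an even power series with nonnegative coefficients.

### 2.3 The high-temperature limit and the lifetime

Training on $P$ examples at inverse temperature $\beta$ uses the weight $e^{-\beta E}$, where $E$ is the summed quadratic error. In the limit $\beta\to0$ with $\alpha=\beta P/(KN)$ fixed, $\beta E$ becomes

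$$H=\alpha KN\epsilon_g .$$

Let $\mu\propto e^{-H}$ be the Gibbs measure on the product of spheres. Langevin training is the diffusion with generator $N^{-1}(\Delta-\nabla H\cdot\nabla)$.

For $0<\delta<1$, a network is *unspecialized* if it lies in

$$U_\delta=\{\max_{i,j}|R_{ij}|<\delta\}.$$

Both the positive and the negative specialization of [2] count as leaving $U_\delta$. Let $T$ be the exit time. The *lifetime* is the inverse principal Dirichlet eigenvalue,

$$\tau=\sup_f\frac{N\int f^2\,d\mu}{\int|\nabla f|^2\,d\mu},\tag{3}$$

where $f$ ranges over Lipschitz functions with compact support in $U_\delta$. It increases with $\delta$.

The lifetime has two standard interpretations. If training starts from the quasi-stationary distribution on $U_\delta$, then $T$ is exponential with mean $\tau$. If it starts from independent uniform weights, the spectral theorem and $0\le H\le CK^2N$ give

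$$\Pr(T>t)\le\exp(CK^2N-t/\tau).\tag{4}$$

The positive constants $c,C,K_0$ never depend on $K$ or $N$. They may depend on $\alpha$ and, in lower bounds, on $\delta$.

## 3. Results and Discussion

### 3.1 Sigmoidal units

For comparison, we first put the metastability found in [1] into the form of a lifetime bound.

**Proposition 1.** *For sigmoidal units, fix $\alpha>0$ and $\delta\in(0,1)$. If $K_0\le K\le c\sqrt N$, then $\tau\ge e^{cN}$.*

### 3.2 Rectified linear units

**Theorem 2.** *Consider ReLU networks.*

*(a) Fix $\alpha>0$ and $\delta\in(0,1)$. If $C\sqrt{N\ln N}\le K<N/2$, then*
$$\tau\ge\exp(cK^2/N).$$

*(b) Fix $\alpha>2\pi$. There is $\delta_0(\alpha)>0$ such that, for $\delta\le\delta_0$ and $K_0\le K\le cN$,*
$$\tau\le\exp\big(C(K^2/N+\ln^2N)\big).$$

*(c) If in (b) also $K\le c\sqrt N$, then $\tau\le N^C$.*

For fixed $\alpha>2\pi$ and $\delta\le\delta_0$, parts (a) and (b) give

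$$\ln\tau=\Theta(K^2/N)\qquad\text{for }\sqrt N\ln N\le K\le cN.$$

The lifetime is superpolynomial as soon as $K^2/(N\ln N)\to\infty$.

In the range of (c), Eq. (4) shows that a randomly initialized ReLU network leaves $U_\delta$ by time $N^C$ with probability at least $1-e^{-N}$. Proposition 1 applies at the same values of $\alpha,\delta,K,N$, so the two lifetimes are exponentially separated.

### 3.3 Origin of the barrier

The following picture is heuristic, but it guides the proofs. Write $\mathbf 1$ for the all-ones vector in $\mathbb R^K$, and put $p=\mathbf 1/\sqrt K$ and $r^2=1-2\pi/\alpha$.

Above $\alpha=2\pi$, the linear and quadratic terms of (2) drive the student to a *plateau* where $R\approx pp^\top+rO$. Here $O$ is an arbitrary orthogonal transformation of $p^\perp$. The student has found the span of the teacher, but only $\chi$ distinguishes the individual teacher units within that span.

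On the plateau, raising one overlap to $t$ costs an entropy of order $Kt^2$ and gains an energy of order $Nt^4$. The difference is largest at $t^2\sim K/N$, where it is of order $K^2/N$. Random overlaps have $t^2\sim1/K$, so they are already beyond the barrier when $K^2\ll N$. Sigmoidal units have no quadratic term, and their entropic cost is of order $Nt^2$ at every width.

Two difficulties remain for a proof. The $K^2$ overlaps are strongly coupled. Also, an upper bound must exclude deeper traps anywhere in $U_\delta$, including far from the plateau.

### 3.4 Practical relevance

The state in Theorem 2(a) limits the accuracy of the network, and for large $\alpha$ it is far from equilibrium.

**Proposition 3.** *For the ReLU, $\epsilon_g\ge(1-\delta^2)\big(\frac14-\frac3{4\pi}\big)$ throughout $U_\delta$. If $\delta\le\frac12$ and $\alpha$ exceeds an absolute constant, then $\mu(U_\delta)\le e^{-KN}$.*

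The lifetime bounds also hold for finite training sets of large polynomial size. Take $P\ge N^8$ and $\beta=\alpha KN/P$. By Bernstein's inequality and a net argument, with probability $1-o(1)$ all empirical means of $g(w\cdot\xi)g(w'\cdot\xi)$ are within $C\sqrt{N\ln P/P}$ of their expectations. Then

$$\sup|\beta E-H|\le CK^2N\sqrt{N\ln P/P}\le1,$$

and replacing $H$ by $\beta E$ changes (3) by a factor of at most $e^2$.

## 4. Conclusion and Outlook

In the model of [2], the advantage of the ReLU in starting specialization is real and exponentially large, but it depends on the width. Near $K=\sqrt N$ an entropic barrier appears, and at proportional width it is of order $N$.

The results have three main limitations.

* The upper bounds concern the first unit to specialize. They do not show that all units specialize.
* The lower bounds concern the lifetime (3). We have not proved that a uniformly initialized wide network falls into the metastable state.
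* The temperature is high. The case of fixed $\beta$ and $P\propto KN$, which includes the setting of [4], remains open.

## Appendix A. Mathematical Details

### A.1 Notation and standard tools

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The functions $\varphi,\psi,\chi$ and their derivatives act entrywise on matrices. Put

$$\Pi=I-pp^\top,\qquad\Sigma=Q-RR^\top,\qquad[t]_0^1=\min\{1,\max\{0,t\}\}.$$

Let $\mathcal O=\{O\in SO(K):Op=p\}\cong SO(K-1)$. It rotates all student vectors inside the teacher span, so it sends $R$ to $RO$ and preserves $Q$. For the ReLU,

$$H+\alpha NV\ \text{ is }\mathcal O\text{-invariant},\qquad V=\sum_{i,j}\chi(R_{ij}).\tag{5}$$

We use the following standard facts.

**Entropy.** For uniform weights, $(R,(Q_{il})_{i<l})$ has density proportional to $(\det\Sigma)^{(N-2K-1)/2}$ on $\{\Sigma\succ0\}$.

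**Nets** [9]. The unit sphere of $\mathbb R^d$ has an $s$-net with at most $(1+2/s)^d$ points. We have $\|A\|\le2\max|Ax|$ over a $\frac12$-net, and $\|A\|\le2\max v^\top Ax$ over two $\frac14$-nets.

**Schur products.** Entrywise products of positive semidefinite matrices are positive semidefinite. If $B_{ij}=x_i\cdot y_j$, then $\|A\circ B\|\le\|A\|\max|x_i|\max|y_j|$.

**Concentration** [10,11]. Let $e^{-\Phi}$ be a probability density on a compact connected manifold, or on a convex Euclidean set, with $\mathrm{Ric}+\mathrm{Hess}\,\Phi\ge k>0$. Then every 1-Lipschitz $h$ satisfies

$$\Pr(|h-\mathbb Eh|\ge s)\le2e^{-ks^2/2}.$$

This extends to semiconvex $\Phi$ by smoothing. In the Euclidean case, the mean squared distance from the mode is at most $\dim/k$. In the Frobenius metric, $SO(d)$ has $\mathrm{Ric}=(d-2)/4$.

**Ground state inequalities.** Write $Xh$ for the derivative of $h$ along a vector field $X$. Let $D=\operatorname{div}X-X\Phi$ be the divergence of $X$ with respect to $\nu=e^{-\Phi}\mathrm{vol}$. For compactly supported $h$, expanding $\int(Xh+Dh/2)^2d\nu\ge0$ and integrating by parts gives

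$$\int(Xh)^2d\nu\ge\int\big(\tfrac14D^2+\tfrac12XD\big)h^2\,d\nu.\tag{6}$$

In the same way,

$$\int|\nabla h|^2d\nu\ge\int\big(\tfrac14|\nabla\Phi|^2-\tfrac12\Delta\Phi\big)h^2\,d\nu.\tag{7}$$

### A.2 Sigmoidal units: proof of Proposition 1

Let $x=(R,(Q_{il})_{i<l})$, and let $\mathcal C$ be the $2K\times2K$ Gram matrix of all teacher and student vectors. Then $\det\mathcal C=\det\Sigma$. Under $\mu$, the density of $x$ is proportional to $e^{-N(F_0+F_1)}$, where

$$F_0=\frac\alpha{2\pi}\mathbf 1^\top(Q-2R)\mathbf 1-\frac{\kappa'}2\ln\det\mathcal C,\qquad\kappa'=\frac{N-2K-1}N\ge\frac12 .$$

The term $F_1$ collects the contributions of $\varphi(t)-t/\pi=O(t^3)$.

The function $F_0$ is strictly convex, so its minimizer $x^*$ is invariant under permutations of the student units and of the teacher units. It therefore has the form $R=\rho\,pp^\top$, $Q=y\,pp^\top+\frac{K-y}{K-1}\Pi$. Stationarity in $\rho$ and in $y$ gives

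$$\frac{\kappa'\rho}{y-\rho^2}=\frac{\alpha K}\pi<\frac{\kappa'}{y-\rho^2}.$$

Hence $0<\rho<1$, and $y\le2$ for large $K$. All entries of $x^*$ are $O(1/K)$, so $|\nabla F_1(x^*)|\le C/K$. Also $\|\mathcal C\|\le3$ at $x^*$.

Let $B$ be the convex set of admissible $x$ with $|x-x^*|\le s$, where $s<\delta/2$ is a small constant. On $B$ we have $\|\mathcal C\|\le4$, so $\mathrm{Hess}\,F_0\ge1/32$. Moreover $\mathrm{Hess}\,F_1\ge-C(s+1/K)$. Thus $F_0+F_1$ is $\frac1{40}$-strongly convex on $B$, and its minimizer there is within $C/K$ of $x^*$.

The dimension is at most $2K^2$. For $K_0\le K\le c\sqrt N$, concentration therefore gives $\mu(|x-x^*|\ge s/2\mid B)\le e^{-cN}$. The test function $f=[2-2|x-x^*|/s]_0^1$ has bounded gradient and is supported in $U_\delta$. Inserting it in (3) proves the claim. ∎

### A.3 The metastable state: proof of Theorem 2(a)

We modify $H$ outside a subset of $U_\delta$, in such a way that the modified measure concentrates on that subset.

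Let $m^2=c_0K/N$ and $\ell=102\Lambda m^2$. Step 1 fixes $\Lambda=\Lambda(\alpha)\ge1$. We then take $c_0$ small enough that $m<\min\{\delta,\frac12\}$, $\ell\le1$ and $2\alpha N\Lambda\ell\le K/20$.

Let $\tilde\chi$ equal $\chi$ on $[-m,m]$, continued with constant slope on either side. Then $\tilde\chi'$ is $m^2$-Lipschitz. Consequently

$$\Psi(R)=\tfrac12m^2|R\Pi|^2-\sum_{i,j}\tilde\chi(R_{ij})$$

is convex on each slice $\{Rp=\text{const}\}$, where its gradient is $m^2R\Pi-\tilde\chi'(R)\Pi$. Define

$$\hat\Psi(R)=\inf\{\Psi(R')+\ell\|R-R'\|_*:\ R'p=Rp\}.$$

On each slice, $\hat\Psi$ is convex and $\ell$-Lipschitz in the nuclear norm. It equals $\Psi$ wherever the gradient of $\Psi$ has operator norm at most $\ell$. It is also invariant under permutations of the columns.

Let $\hat H$ be $H$ with $V$ replaced by $\frac12m^2|R\Pi|^2-\hat\Psi$, and let $\hat\mu\propto e^{-\hat H}$. Then $\hat H=H$ on $\{\rho\le2\}\subset U_\delta$, where

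$$\rho=\max\Big\{\frac{2\max|R_{ij}|}m,\ \frac{\|R\Pi\|}\Lambda,\ \frac{\|\tilde\chi'(R)\Pi\|}{50\Lambda m^2}\Big\}.$$

**Step 1: the operator norm.** Fix a unit vector $x\perp p$ and put $t=Rx$. Consider the map

$$R'=R-\tfrac12tx^\top,\qquad Q'=Q^\circ+\tfrac34\operatorname{diag}(t_i^2),\qquad Q^\circ=Q-\tfrac34tt^\top .$$

It is injective, with Jacobian $2^{-K}$. The new $\Sigma$ is $\Sigma+\frac34\operatorname{diag}(t_i^2)$, so the entropy factor does not decrease.

The matrix $Q^\circ=\Sigma+R'R'^\top$ is positive semidefinite. Expand the entrywise powers of $Q=Q^\circ+\frac34tt^\top$. Every resulting matrix is positive semidefinite and so has a nonnegative sum of entries. Hence

$$\sum\varphi(Q_{il})\ge\sum\varphi(Q^\circ_{il})+c|t|^4\ge\sum\varphi(Q'_{il})+c|t|^4-C|t|^2 .$$

Among the teacher terms of $\hat H/N$, the linear one is unchanged, and the others change by at most $C(|t|^2+|t|)$. So there is $\Lambda(\alpha)$ such that the map lowers $\hat H$ by at least $4N$ whenever $|t|\ge\Lambda/2$. Thus $\hat\mu(|Rx|\ge\Lambda/2)\le2^Ke^{-4N}$, and a $\frac12$-net gives

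$$\hat\mu(\|R\Pi\|>\Lambda)\le e^{-K}.$$

**Step 2: concentration on an orbit.** Condition on an $\mathcal O$-orbit $\{R_0O\}$ with $\|R_0\Pi\|\le\Lambda$. By (5), $O$ has density proportional to $e^{-\alpha N\hat\Psi(R_0O)}$.

Let $A$ be skew-symmetric with $Ap=0$ and $|A|=1$. By convexity and the Lipschitz bound, the second derivative of $\hat\Psi(Re^{sA})$ is at least $-\ell\|RA^2\|_*\ge-\ell\Lambda$. The concentration inequality therefore applies with $k=K/10$.

Even permutations of the columns belong to $\mathcal O$ and preserve the conditional law. Hence

$$|\mathbb ER_{ij}|=|(R_0\mathbf 1)_i|/K\le K^{-1/2}\le m/4,\qquad\mathbb E\,\tilde\chi'(R)\Pi=0.$$

Each $R_{ij}$ is 1-Lipschitz in $O$, so

$$\Pr(\max|R_{ij}|>m/2)\le2K^2e^{-Km^2/320}.$$

For unit vectors $v,x$, the function $v^\top\tilde\chi'(R)\Pi x$ is $\Lambda m^2$-Lipschitz in $O$. Two $\frac14$-nets give $\Pr(\|\tilde\chi'(R)\Pi\|>50\Lambda m^2)\le e^{-K}$.

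**Step 3: the test function.** Together, these bounds give

$$\hat\mu(\rho>1)\le2K^2e^{-c_0K^2/320N}+2e^{-K}.$$

Take $f=[2-\rho]_0^1$. Then $|\nabla f|\le C/m$, and $\mu$ is proportional to $\hat\mu$ on the support of $f$. Hence $\tau\ge cNm^2\,\hat\mu(\rho\le1)/\hat\mu(\rho>1)$. This is at least $e^{cK^2/N}$ when $K^2\ge CN\ln N$. ∎

### A.4 Upper bounds: reduction to two lemmas

From here to the end of A.7, we assume $\alpha>2\pi$ and put

$$a=\alpha/4,\qquad b=\alpha/2\pi>1,\qquad r^2=1-1/b,\qquad\kappa=1-2K/N\ge\tfrac12.$$

In (3), replace $f$ by its root mean square over rotations of the complement of the teacher span. This preserves the numerator and does not increase the denominator. So it suffices to consider functions of $(R,Q)$. For such functions, $|\nabla f|^2$ is the same function of $(R,Q)$ for every $N\ge2K$.

By the entropy formula, we may therefore work on $(S^{2K-1})^K$. The weights are the rows of $W=(R\ \ Y)$, with $Y\in\mathbb R^{K\times K}$ and $\Sigma=YY^\top$. The measure is

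$$\nu=e^{-NF}\mathrm{vol},\qquad F=\alpha K\epsilon_g-\kappa\ln|\det Y|.$$

The density contains the factor $|\det Y|^{N-2K}$ with $N-2K\ge2$, so $f$ can be cut off near $\det Y=0$ at arbitrarily small cost. We thus take $f$ compactly supported in $\Omega=U_\delta\cap\{\det Y\ne0\}$, where $F$ is smooth. Write

$$\mathsf m(A)=\int_Af^2d\nu,\qquad\mathcal E=\int|\nabla f|^2d\nu,$$

and normalize $\mathsf m(\Omega)=1$.

A hat now denotes compression to $p^\perp$, as in $\hat R=\Pi R\Pi$. The plateau is the $\mathcal O$-invariant set

$$\mathcal G=\big\{\|\hat R\hat R^\top-r^2\Pi\|\le\eta,\quad|Rp-p|\le\eta,\quad|\Pi R^\top p|\le K^{-1/2}\big\}.$$

**Lemma 4.** *If $\eta,\delta,1/K$ and $K/N$ are small enough, depending on $\alpha$, then $\mathsf m(\mathcal G)\le e^{C(K^2/N+\ln^2N)}\mathcal E$. If also $K\le c\sqrt N$, then $\mathsf m(\mathcal G)\le CK^2\mathcal E$.*

**Lemma 5.** *Fix $\eta>0$. If $\delta,1/K$ and $K/N$ are small enough, depending on $\alpha$ and $\eta$, then $\mathsf m(\Omega\setminus\mathcal G)\le\frac12+N^Ce^{CK^2/N}\mathcal E$, with $C=C(\alpha,\eta)$.*

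Adding the two inequalities bounds $1/\mathcal E$ from above, which proves Theorem 2(b) and (c).

### A.5 Leaving the plateau: proof of Lemma 4

We rotate one student unit towards one teacher unit. For exactly orthogonal matrices, Jin [12] used this direction to show that the entrywise $\ell_4$ norm has no spurious local maxima. That fact was conjectured in [13] and first proved in [14]. We need a weighted version that holds away from critical points, for nearly orthogonal $R$, and for rotations fixing $p$.

It suffices to prove the inequalities on each orbit in $\mathcal G$, where the measure is proportional to $e^{\alpha NV}dO$. Pointwise estimates are made in $U_\delta$, and $o(1)$ refers to $\eta,\delta,1/K\to0$. All rows and columns of $R$ have norm $r+o(1)<1$. Put

$$B_{ij}=R_{ij}^2,\qquad m^2=\max B_{ij},\qquad S_k=\sum_{i,j}B_{ij}^k.$$

**The vector fields.** Let $x_j$ and $y_i$ be the unit vectors in $p^\perp$ along $\Pi e_j$ and $\hat R^{-1}\Pi e_i$. By the definition of $\mathcal G$,

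$$Ry_i=(r+o(1))\,e_i+O(K^{-1/2})\,p.\tag{8}$$

Fix $(i,j)$, and write $x=x_j$, $y=y_i$ and $\cos\theta=x\cdot y$. Since $\hat R^{-1}=\hat R^\top/r^2+o(1)$, we have $\cos\theta=o(1)$. Define $X=X_{ij}$ by

$$XR=RA,\qquad A=(yx^\top-xy^\top)/\sin\theta.$$

Along its flow, $y$ turns towards $x$ at unit speed and $A$ is constant. This field is the horizontal lift of $-\partial_\theta$ from the sphere $S^{K-2}$ in which $y$ lies. Its divergence for Haar measure is therefore $-(K-3)\cot\theta$. In particular,

$$|\operatorname{div}X|\le K,\qquad X\operatorname{div}X\ge-2K.$$

Also $|Xf|\le C|\nabla f|$.

**Second derivatives.** Let $M(v,w)=(Rv)^\top\chi'(R)w$. The matrix $-A^2$ is the projection onto the plane of $x$ and $y$. Hence

$$XV=\frac{M(y,x)-M(x,y)}{\sin\theta},$$

$$X^2V=\sum_{s,t}\chi''(R_{st})(RA)_{st}^2-\frac{M(x,x)+M(y,y)-\cos\theta\,[M(x,y)+M(y,x)]}{\sin^2\theta}.$$

In the sum we keep only the term $(i,j)$, using $\chi''(t)\ge t^2/4\pi$ and $(RA)_{ij}=r+o(1)$. We eliminate $M(x,y)$ by the first formula.

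Let $n_i$ and $n'_j$ be the norms of row $i$ and column $j$ of $\chi'(R)$. Using (8), $|Rx|=r+o(1)$ and $\Pi e_j=e_j-p/\sqrt K$, we obtain

$$X^2V+|XV|\ge\frac{r^2-o(1)}{4\pi}B_{ij}-(r+o(1))(n_i+n'_j)-C(d_i+d'_j),\tag{9}$$

where

$$d_i=\frac{|p^\top\chi'(R)y_i|}{\sqrt K},\qquad d'_j=\frac{|p^\top\chi'(R)x_j|+|(Rx_j)^\top\chi'(R)p|}{\sqrt K}.$$

The matrices with columns $y_i$, $x_j$ and $Rx_j$ have bounded operator norm. Thus $|d|^2+|d'|^2\le CS_3/K\le Cm^4$. Since also $n_i,n'_j\le Cm^2$,

$$X^2V+|XV|\ge-Cm^2.\tag{10}$$

**A weighted sum.** Let $k\ge2$ be an integer. We have $n_i\le\frac{1+o(1)}{12\pi}\big(\sum_jB_{ij}^3\big)^{1/2}$. The power mean inequality with weights $B_{ij}$ gives

$$n_i\sum_jB_{ij}^k\le\frac{r+o(1)}{12\pi}\sum_jB_{ij}^{k+1}.$$

Define $\ell_i$ by $\ell_i^k=\sum_jB_{ij}^{k+1}$. Since $\sum_jB_{ij}\le1$, we have $\sum_jB_{ij}^k\le\ell_i^{k-1}$ and $\sum_jB_{ij}^3\le\ell_i^2$. By Hölder's inequality,

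$$\sum_{i,j}B_{ij}^kd_i\le\Big(\sum_i\ell_i^k\Big)^{1-1/k}\cdot C\Big(\frac1K\sum_i\ell_i^2\Big)^{1/2}\le CK^{-1/k}S_{k+1}.$$

The same bounds hold for columns. Because $\frac1{4\pi}>\frac2{12\pi}$, there is $c_1\in(0,1)$ such that (9) yields

$$\sum_{i,j}B_{ij}^k\big(X_{ij}^2V+|X_{ij}V|\big)\ge cS_{k+1}\qquad(2\le k\le c_1\ln K).\tag{11}$$

**The functional inequality.** We allow a bounded tilt $\Phi$ and put $\nu'=e^{\alpha NV+\Phi}dO$. In (6) we then have $D=\operatorname{div}X+\alpha N\,XV+X\Phi$. Since $D^2/4\ge|D|/2-1/4$,

$$\mathcal P_{ij}:=\tfrac14D^2+\tfrac12XD\ge\tfrac{\alpha N}2\big(X^2V+|XV|\big)-CK+\tfrac12\big(X^2\Phi-|X\Phi|\big).\tag{12}$$

Apply (6) to $h=R_{ij}^kf$ and sum over $(i,j)$. This gives

$$CK^2\int|\nabla f|^2d\nu'\ge\int\mathcal Sf^2d\nu',\qquad\mathcal S=\sum_{i,j}B_{ij}^k\mathcal P_{ij}-Ck^2S_{k-1}.\tag{13}$$

**Narrow networks.** Take $\Phi=0$ and $k=2$. We have $cK\le S_1\le K$, so $S_2\ge S_1^2/K^2\ge c$ and $S_3\ge S_2^2/S_1\ge cS_2/K$. By (11) and (12),

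$$\mathcal S\ge(cN/K-CK)S_2.$$

This is at least 1 if $K$ is at most a small multiple of $\sqrt N$, which proves the second claim.

**General width.** We flatten the barrier for the single overlap $R_{11}$. Take $k=\lfloor c_1\ln K\rfloor$, so that $K^{4/k}$ is bounded. For constants $A_0,A_1\ge1$, put

$$\lambda=A_1\Big(\frac KN+\frac{\ln N}{\sqrt N}\Big),\qquad\Phi=A_0N\lambda^2\,\omega\big(R_{11}/\sqrt\lambda\big).$$

Here $\omega$ is the even $C^{1,1}$ function that equals $t^2/2$ for $|t|\le1$, has $\omega''=-1/A_1$ for $1<|t|<1+A_1$, and is constant beyond. We fix $A_0$ first and $A_1$ second. We then take $1/K$ and $K/N$ small enough that $\lambda\le A_1^{-2}$.

For every pair $(i,j)$ we have $X^2\Phi-|X\Phi|\ge-CA_0N\lambda/A_1$. For the pair $(1,1)$, at points with $m^2\le\lambda$, the same quantity is at least $A_0r^2N\lambda/2$ once $A_1$ is large. By (10), (12) and $K\le N\lambda$, a suitable $A_0$ gives

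$$\mathcal P_{11}\ge N\lambda\quad\text{if }m^2\le\lambda,\qquad\mathcal P_{11}\ge-CNm^2\quad\text{otherwise}.$$

Next, use (11) and (12), together with $K/N\le\lambda/A_1$ and $k^2/N\le(\lambda/A_1)^2$. With constants independent of $A_1$,

$$\mathcal S\ge N\sum_{i,j}B_{ij}^{k-1}\Big[cB_{ij}^2-C\frac\lambda{A_1}B_{ij}-C\frac{\lambda^2}{A_1^2}\Big].$$

For a suitable $C_2$, a term with $B_{ij}\ge C_2\lambda/A_1$ contributes at least $cNB_{ij}^{k+1}/2$. Any other term contributes at least $-CN(C_2\lambda/A_1)^{k+1}$. Choose the constant $A_1\ge C_2K^{4/k}$. Then

$$K\lambda^{-k}\mathcal S\ge cKNm^2\,1_{\{m^2>\lambda\}}-CN\lambda/K.$$

It follows that $\mathcal P_{11}+K\lambda^{-k}\mathcal S\ge N\lambda/2\ge1$ everywhere. Combining (13) with (6) for $X_{11}$ and $h=f$ gives

$$\int f^2d\nu'\le CK^3\lambda^{-k}\int|\nabla f|^2d\nu'.$$

Finally, $\lambda^{-k}\le e^{C\ln^2N}$ and $0\le\Phi\le C(K^2/N+\ln^2N)$. Removing the tilt proves the first claim. ∎

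### A.6 An escape lemma

The next lemma allows the direction of escape to be chosen from exponentially many candidates, at a cost of only $e^{CK^2/N}$.

**Lemma 6.** *Fix $L\ge1$. Let $X_\gamma$ be at most $e^{LK}$ smooth vector fields on $\Omega$, with locally Lipschitz scores $s_\gamma:\Omega\to[0,1]$. Suppose that, wherever $s_\gamma>0$,*

* *$|X_\gamma|\le L$, $\ |\operatorname{div}X_\gamma|\le LK$, and $|X_\gamma s_{\gamma'}|\le L$ for all $\gamma'$;*
* *either $|X_\gamma F|\ge1/L$ or $X_\gamma^2F\le-1/L$.*

*If $1/K$ and $K/N$ are small enough, depending on $L$, then*

$$\mathsf m(\max_\gamma s_\gamma=1)\le K^{-2}+K^2e^{C(L)K^2/N}\mathcal E.$$

*Proof.* Put

$$\vartheta(s)=e^{4LK(s-1/2)}-e^{-2LK},\qquad\omega_\gamma=\frac{\vartheta(s_\gamma)}{1+\sum_{\gamma'}\vartheta(s_{\gamma'})}.$$

The weights $\omega_\gamma$ sum to at most 1, and to at least $\frac12$ where some score equals 1. Since $\vartheta'=4LK(\vartheta+e^{-2LK})$, almost everywhere

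$$|\operatorname{div}(\omega_\gamma X_\gamma)|\le M(\omega_\gamma+e^{-2LK}),\qquad M=9L^2K.$$

Let $G(t)=\sinh(2LMt)/\sinh(4LM^2/N)$ for $|t|\le2M/N$, and $G(t)=\operatorname{sign}t$ otherwise. Put $t_\gamma=X_\gamma F$ and $X=\sum_\gamma\omega_\gamma G(t_\gamma)X_\gamma$. Then $|X|\le L$, and

$$N\,XF-\operatorname{div}X\ge\sum_\gamma\omega_\gamma\Big[Nt_\gamma G(t_\gamma)-M|G(t_\gamma)|-G'(t_\gamma)X_\gamma^2F\Big]-Me^{-K}.$$

If $|t_\gamma|>2M/N$, the bracket is at least $M$. Otherwise $|t_\gamma|<1/L$, so $X_\gamma^2F\le-1/L$. Since $2\cosh-|\sinh|\ge1$, the bracket is then at least $Me^{-4LM^2/N}$.

Multiply by $f^2$ and integrate against $\nu$. The left side becomes $2\int f\,Xf\,d\nu\le2L\sqrt{\mathcal E}$. Therefore

$$\mathsf m(\max_\gamma s_\gamma=1)\le e^{4LM^2/N}\big(2e^{-K}+\sqrt{\mathcal E}\big).$$

For small $K/N$ and large $K$, the first term is at most $K^{-2}/2$. Young's inequality bounds the second. ∎

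### A.7 Excluding other traps: proof of Lemma 5

We use two small auxiliary constants $\sigma$ and $\varepsilon$. Given $\eta$, we choose first $\sigma$, then $\varepsilon$ and $\delta\le\sigma$, and finally the bounds on $1/K$ and $K/N$. Constants in the pointwise estimates depend only on $\alpha$. The constant $L$ in Lemma 6 may also depend on $\sigma$ and $\varepsilon$.

**The gradient.** Put $q=\|Q\|\ge1$, and

$$z=a(\mathbf 1-R^\top\mathbf 1),\qquad u=a(R-Q)\mathbf 1.$$

The spherical gradient $Z=(Z_1\ \ Z_2)$ of $F$ satisfies

$$Z_1=\Gamma R-\alpha\psi'(R)-\mathbf 1z^\top,\qquad Z_2=(\Gamma+a\mathbf 1\mathbf 1^\top)Y-\kappa Y^{-\top},\tag{14}$$

$$ZW^\top=\Gamma Q-\alpha\psi'(R)R^\top-\kappa I-\mathbf 1u^\top.\tag{15}$$

Here $\Gamma_{il}=\alpha\psi'(Q_{il})$ for $i\ne l$. The diagonal of $\Gamma$ contains the Lagrange multipliers and is fixed by $(ZW^\top)_{ii}=0$:

$$\Gamma_{ii}=\kappa+u_i+\alpha\sum_j\psi'(R_{ij})R_{ij}-J_i,\qquad J_i=\alpha\sum_{l\ne i}\psi'(Q_{il})Q_{il}.\tag{16}$$

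Note that $b\sum_{l\ne i}Q_{il}^2\le J_i\le a\sum_{l\ne i}Q_{il}^2\le aq$. The Schur product bounds give

$$\alpha\psi'(Q)\succeq bQ,\quad\|\Gamma-\operatorname{diag}u\|\le Cq,\quad\|\psi'(R)\|\le\sqrt q,\quad\|\chi'(R)\|\le C\delta\sqrt q.\tag{17}$$

For the last bound, write $\chi'(R)$ as the entrywise product of $R$ and a matrix whose rows have norm at most $C\delta$.

**Step 1: large gradients.** Sum (16) over $i$, using $\mathbf 1^\top R\mathbf 1\le\frac12(K+\mathbf 1^\top Q\mathbf 1)$. This gives

$$\operatorname{tr}\Gamma\le CK-b|Q|^2-\tfrac a2\mathbf 1^\top Q\mathbf 1.$$

By (14), $\operatorname{tr}(Z_2Y^{-1})=\operatorname{tr}\Gamma+aK-\kappa|Y^{-1}|^2$. Hence

$$|Y^{-1}|^2+|Q|^2+\mathbf 1^\top Q\mathbf 1\le C(K+|Z|^2).\tag{18}$$

On $S^{2K-1}$, a function $h$ of one coordinate $t$ has Laplacian $(1-t^2)h''-(2K-1)th'$. Since $(1-t^2)\varphi''$ is bounded, the energy contributes at most $CK^2+(2K-1)\operatorname{tr}\Gamma\le CK^2$ to $\Delta F$. Since $\det Y$ is linear in each row, the entropy contributes at most $|Y^{-1}|^2+2K^2$. So $\Delta F\le C(K^2+|Z|^2)$, and (7) gives

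$$\mathsf m(|Z|>\varepsilon\sqrt K)\le\frac{8(\mathcal E+CNK^2)}{\varepsilon^2KN^2}\le\frac14+\mathcal E.$$

We discard this set. At the remaining points, (18) gives $q\le C\sqrt K$ and $p^\top Qp\le C$. Multiply (15) and the formula for $Z_1$ on the left by $\mathbf 1^\top$. Using $|\Gamma\mathbf 1|\le|u|+Cq\sqrt K$ and $q\le K/2$, we obtain

$$|u|+|z|\le Cq^2/\sqrt K+3\varepsilon\sqrt q\le C_1q.\tag{19}$$

In Steps 2–4 we apply Lemma 6 and discard the points where a score equals 1.

**Step 2: negative multipliers.** Fix $i$. Let $n$ be a unit vector in the $Y$-block that is orthogonal to all $w_l$ with $l\ne i$, and put $t=w_i\cdot n$. Let $X$ move only unit $i$, by $Xw_i=-t(n-tw_i)$. Then

$$\operatorname{div}X=2Kt^2-1,\qquad XF=\kappa-(\Gamma_{ii}+a)t^2.$$

Moreover $XR_{ij}=t^2R_{ij}$, and for $l\neq i$ we have $XQ_{il}=t^2Q_{il}$ and $t^2\le1-Q_{il}^2$. With $\ell=1+|u_i|+J_i$, it follows that $|\Gamma_{ii}|$, $|X\Gamma_{ii}|$ and $|X\ell|$ are at most $C\ell$.

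Lemma 6 applies to this single field with the score $[-(\Gamma_{ii}+a)/(\varepsilon\ell)]_0^1$, because $XF\ge\kappa$ where the score is positive. We apply it for each $i$. At the remaining points,

$$\Gamma_{ii}\ge-a-C\varepsilon q\quad\text{for all }i.\tag{20}$$

**Step 3: the gradient in operator norm.** Let $\Theta=\Pi\,(ZW^\top\ \ Z_1)$. The projection removes the terms $\mathbf 1u^\top$ and $\mathbf 1z^\top$.

Fix a power of two $\Lambda\in[1,2K]$. Let $v$ and $\zeta=(y,x)$ range over $\frac14$-nets of the unit spheres of $p^\perp$ and $\mathbb R^{2K}$. Define

$$\tilde Xw_i=v_i\big(\bar w-(\bar w\cdot w_i)w_i\big),\qquad\bar w=W^\top y+(x,0).$$

Then $\tilde XF=v^\top\Theta\zeta$. We use the fields $\tilde X/\Lambda^2$ with the scores

$$\Big[\min\Big\{\frac{2v^\top\Theta\zeta}{\varepsilon\Lambda^2}-1,\ \ 2-\frac q\Lambda,\ \ 2-\frac{|u|+|z|}{C_1\Lambda}\Big\}\Big]_0^1 .$$

Where a score is positive, $\tilde XF/\Lambda^2\ge\varepsilon/2$, and the following estimates hold.

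* We have $|\tilde X|\le C\sqrt\Lambda$ and $|\tilde XQ|\le C\Lambda$. Also $\operatorname{div}\tilde X=-(2K-1)\sum_iv_i(\bar w\cdot w_i-y_i)=O(K\Lambda)$.
* Put $h=a\big((\mathbf 1,0)-\sum_iw_i\big)$. Then $u=Wh$, and $z$ is the first block of $h$. Since $v\perp\mathbf 1$, we have $|\tilde Xh|\le C\Lambda$. Together with $\bar w\cdot h=y\cdot u+x\cdot z$, this gives $|\tilde Xu|+|\tilde Xz|\le C\Lambda^{3/2}$.
* We have $|\tilde X\psi'(Q)|\le C\Lambda$. For entries with $|Q_{il}|\le\frac12$, this follows from the bound on $\tilde XQ$. Each row has at most $4q$ other entries. For those, $|\tilde X\psi'(Q_{il})|\le|\tilde Xw_i|+|\tilde Xw_l|$, because $\psi'(Q_{il})$ is affine in the angle between $w_i$ and $w_l$.

By (16) and (17), these imply $\|\Gamma\|\le C\Lambda$, $\|\tilde X\Gamma\|\le C\Lambda^{3/2}$ and $\|\tilde X\Theta\|\le C\Lambda^{5/2}$. The hypotheses of Lemma 6 therefore hold, with $L$ independent of $\Lambda$. We apply it for each $\Lambda$.

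At a remaining point, choose $\Lambda\in[q,2q)$. By (19) and the net bound,

$$\|\Theta\|\le8\varepsilon q^2.\tag{21}$$

This bounds $q$. Let $v\perp p$ be a top unit eigenvector of $\hat Q$, with eigenvalue $q'$. Since $p^\top Qp\le C$, we have $q'\ge q-C\sqrt q$ and $Qv=q'v+O(\sqrt q)\,p$. By (15), (17), (19) and (20),

$$v^\top ZW^\top v\ge(1-C\varepsilon)q^2-Cq^{3/2}.$$

For small $\varepsilon$, comparison with (21) gives $q\le q_0$, where $q_0$ depends only on $\alpha$.

**Step 4: missing teacher directions.** Let $x\in p^\perp$ and $n\in\mathbb R^K$ range over $\sigma/(2q_0)$-nets of the unit spheres. Let $X$ rotate all rows of $W$ in the plane of $(x,0)$ and $(0,n)$, so that $XR=Ynx^\top$.

This field has zero divergence and preserves $Q$ and $R\mathbf 1$. In time $t$ it multiplies $\det Y$ by $\cos t-\varrho\sin t$, where $\varrho=n^\top Y^{-1}Rx$. Since $\alpha\psi''\ge b$,

$$XF=\kappa\varrho-\alpha(Yn)^\top\psi'(R)x,$$

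$$X^2F\le\kappa(1+\varrho^2)-b|Yn|^2+\alpha(Rx)^\top\psi'(R)x.$$

We use the scores

$$\Big[\min\Big\{\frac{|Yn|^2-1/b}\sigma-1,\ \ 3-\frac{|Rx|}\sigma,\ \ 2-\frac q{q_0}\Big\}\Big]_0^1.$$

Where a score is positive, $|X|\le C$, all scores have derivative at most $C/\sigma$ along $X$, and $|\psi'(R)x|\le C\sigma$ by (17). If also $|XF|\le\sigma$, then $|\varrho|\le C\sigma$ and

$$X^2F\le-b\sigma+C\sigma^2\le-\sigma/2.$$

So Lemma 6 applies. At the remaining points,

$$\|\Sigma\|<1/b+3\sigma\qquad\text{or}\qquad|Rx|>\sigma\ \text{ for all unit }x\perp p.\tag{22}$$

We have used Lemma 6 at most $2K$ times. The total discarded mass is therefore at most $\frac12+N^Ce^{CK^2/N}\mathcal E$.

**Step 5: every remaining point lies in $\mathcal G$.** Write $\approx$ for equality up to an error $o(1)$, in operator norm, that our choices of parameters make arbitrarily small.

Since $q\le q_0$, we have $\|\Gamma\|\le C$, and $u$, $z$, $\Theta$ and $\chi'(R)$ are all $\approx0$. In particular $|R^\top p-p|\le K^{-1/2}$, which gives the third condition of $\mathcal G$. The identity $a\Sigma\mathbf 1=Rz-u$ gives $\Sigma p\approx0$. From $\Theta\approx0$ we get

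$$\Pi(\Gamma-bI)R\approx0,\qquad\Pi\Gamma\Sigma\approx\Pi.\tag{23}$$

On $p^\perp$, therefore, $(\hat\Gamma-bI)\hat R\approx0$ and $\hat\Gamma\approx\hat\Sigma^{-1}$. The errors so far are small even compared with $\sigma$. Either alternative in (22) now implies

$$\hat\Gamma\succeq(b-o(1))I.$$

Since $|\Pi e_i-e_i|=K^{-1/2}$, we obtain $\Gamma_{ii}\ge b-o(1)$. The Cauchy–Schwarz inequality gives $\Gamma_{ii}\Sigma_{ii}\ge1-o(1)$. Equation (16) reads $\Gamma_{ii}+J_i\approx1+b(1-\Sigma_{ii})$. Combining these,

$$(\Gamma_{ii}-b)(1-1/\Gamma_{ii})+J_i\le o(1).$$

Because $b>1$, this forces $\Gamma_{ii}\approx b$ and $J_i\approx0$, uniformly in $i$. The off-diagonal part of $\chi'(Q)$ has absolute row sums at most $CJ_i$. Hence $\Gamma\approx bQ$, and $\hat Q\succeq(1-o(1))I$.

Put $y=\Pi Rp$. Then $Rp\approx p+y$, and $Qp=\Sigma p+RR^\top p\approx p+y$. Applying the first relation in (23) to $p$ gives

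$$0\approx\Pi(Q-I)(p+y)\approx\hat Qy.$$

Thus $y\approx0$, which is the second condition of $\mathcal G$.

Finally, $\hat R\hat R^\top\approx\hat Q-\hat\Sigma\succeq(r^2-o(1))I$. So $\hat R$ has a bounded inverse, and $\hat\Gamma\approx bI$. It follows that $\hat Q\approx I$, $\hat\Sigma\approx I/b$ and $\hat R\hat R^\top\approx r^2I$. This is the first condition. ∎

### A.8 Error and weight of the unspecialized state: proof of Proposition 3

Write $\varphi(t)=\sum_ka_kt^k$, with $a_k\ge0$. Then

$$\epsilon_g=\frac1{2K}\sum_ka_k\Big|\sum_iw_i^{\otimes k}-\sum_je_j^{\otimes k}\Big|^2.$$

In $U_\delta$, for even $k\ge4$, the squared norm is at least $2K-2\sum R_{ij}^k\ge2K(1-\delta^2)$. Hence $\epsilon_g\ge(1-\delta^2)\chi(1)$, and $\chi(1)=\frac14-\frac3{4\pi}$.

For the second claim, all constants are absolute. Draw the $w_i$ independently and uniformly from the caps $\{w\cdot e_i\ge1-1/\alpha\}$. Each cap has uniform measure at least $(C\alpha)^{-N}$. The off-diagonal entries of $R$ and $Q$ have mean zero and variance at most $C/(\alpha N)$. Since $0\le\psi(t)\le t^2$, Eq. (1) gives $\mathbb E\,\epsilon_g\le C/\alpha$.

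By Jensen's inequality, the partition function is at least $e^{-CKN\ln\alpha}$. The set $U_\delta$ contributes at most $e^{-c\alpha KN}$ to it. Thus $\mu(U_\delta)\le e^{-KN}$ for large $\alpha$. ∎

## References

[1] M. Biehl, E. Schlösser, M. Ahr, Phase transitions in soft-committee machines, Europhys. Lett. 44 (1998) 261–267.

[2] E. Oostwal, M. Straat, M. Biehl, Hidden unit specialization in layered neural networks: ReLU vs. sigmoidal activation, arXiv:1910.07476.

[3] A. Afanah, B. Rosenow, Continuous specialization transition in the soft committee machine with ReLU activation, arXiv:2603.20010.

[4] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk, Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation, arXiv:2510.24616.

[5] Y. Ren, J. D. Lee, Learning orthogonal multi-index models: A fine-grained information exponent analysis, arXiv:2410.09678.

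[6] S. Zhou, J. Barbier, S. Goldt, Mesoscopic learning dynamics of extensive-width neural networks, arXiv:2610.23779.

[7] G. Ben Arous, R. Gheissari, A. Jagannath, Algorithmic thresholds for tensor PCA, arXiv:1808.00921.

[8] G. Ben Arous, C. Gerbelot, V. Piccolo, Langevin dynamics for high-dimensional optimization: the case of multi-spiked tensor PCA, arXiv:2408.06401.

[9] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[10] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

[11] G. W. Anderson, A. Guionnet, O. Zeitouni, An Introduction to Random Matrices, Cambridge University Press, 2010.

[12] D. Jin, Local maxima of the entrywise $\ell_4$ norm on the orthogonal group, arXiv:2607.12431.

[13] Y. Zhai, Z. Yang, Z. Liao, J. Wright, Y. Ma, Complete dictionary learning via $\ell_4$-norm maximization over the orthogonal group, J. Mach. Learn. Res. 21(165) (2020) 1–68.

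[14] N. Boumal, Maximizing the 4-norm over orthogonal matrices has a benign landscape, Race to the Bottom (blog), 2024.
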